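# The classification of orthonormal wavelets that miss a jump point

Claude

*Autonomous unpublished manuscript*

## Abstract

A wavelet misses a jump of the $r$th derivative at $t$ if all coefficients of $(x-t)_+^r$ at level zero vanish. It is shown that for every integer $r\geqslant0$ and every real $t$, exactly one dyadic orthonormal wavelet on the line has this property, up to the choice of generator of its wavelet space. No decay, smoothness or multiresolution structure is assumed. The exceptional wavelet can be chosen real and exponentially decaying in the $L^2$ sense, and for integer $t$ it is the classical spline wavelet. In particular, a continuous orthonormal wavelet can miss a kink at every second level. An orthonormal wavelet whose Fourier transform is $O(|\omega|^{-r-2})$ misses no jump of order $r$. For orthonormal wavelets, this removes the non-vanishing condition from the Luan–Xie estimators of the number and locations of jump points of a regression derivative.

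*Keywords:* Wavelets; Scale function; Jump; Derivative; Spline; Shift-invariant space

## 1. Introduction

Wavelet methods for detecting jump points rely on a jump producing a large coefficient at a fine resolution level. Wang (1995) and Raimondo (1998) built estimators on this principle. Luan and Xie (2001) applied it to jumps of $f'$ in the random design model

$$\eta_i=f(\xi_i)+\varepsilon_i,\quad i=1,\dots,n. \tag{1.1}$$

Their estimators use a single level. At one level the wavelet is translated along a grid, and an unfavourably placed jump might give zero in every coefficient. Luan and Xie excluded this by their condition (2.5), which is equivalent to

$$\int_s^{\infty}\psi(x)\,dx\neq0\quad\text{for all } |s|\leqslant\tfrac12 . \tag{1.2}$$

In this paper we ask which orthonormal wavelets actually miss a jump, and where.

The theory of pointwise regularity (Jaffard, 1991) gives large coefficients along some sequence of levels, but not at a prescribed level. Rible and Seuret (2026) obtained non-vanishing of the values of tensor product wavelets at infinitely many levels, under a hypothesis verified for Daubechies wavelets up to order 45. Han (2018) studied the overshoot of wavelet projections of a step at an arbitrary point. The classical examples of a missed jump are the Haar wavelet and the spline wavelets of Strömberg (1983), Battle (1987) and Lemarié (1988). They miss a singularity at a knot because it belongs locally to the approximation space. We know of no published classification among all orthonormal wavelets.

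We prove that each location and each order of jump is missed by exactly one wavelet space. The spline wavelets are thus the members with $t=0$ of a family indexed by $t\in\mathbb R/\mathbb Z$. Since the list is complete, statements about all orthonormal wavelets can be checked on this family. In this way we show that the smoothness already assumed by Luan and Xie makes (1.2) unnecessary for an orthonormal wavelet.

Section 2 gives the definitions and assumptions. The results are stated in Section 3 and illustrated in Section 4. The appendix contains the proofs.

## 2. Preliminaries

Write $\theta_{j,k}(x)=2^{j/2}\theta(2^jx-k)$ and $\hat\theta(\omega)=\int\theta(x)e^{-i\omega x}dx$. A real or complex $\psi\in L^2(\mathbb R)$ is an *orthonormal wavelet* if $\{\psi_{j,k}:j,k\in\mathbb Z\}$ is an orthonormal basis. Let $W_j$ be the closed span of $\{\psi_{j,k}\}_k$, and put $V_j=\bigoplus_{i<j}W_i$. Two orthonormal wavelets are *equivalent* if they have the same $W_0$. This means that their Fourier transforms differ by a $2\pi$-periodic factor of modulus one.

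Fix an integer $r\geqslant0$ and put $\nu=r+1$. With $x_+^0=I_{\{x>0\}}$, the B-spline of degree $r$ is

$$B(x)=\frac1{r!}\sum_{i=0}^{\nu}(-1)^i\binom{\nu}{i}(x-i)_+^r .$$

We call $t$ a *blind spot of order $r$* of $\psi$ if

$$\int B(x-t)\psi(x-k)\,dx=0\quad\text{for all }k\in\mathbb Z. \tag{2.1}$$

This property depends only on $W_0$ and on $t$ modulo 1. When $(1+|x|)^r\psi$ is integrable, (2.1) is equivalent to

$$\int (x-t)_+^r\,\psi(x-k)\,dx=0\quad\text{for all }k\in\mathbb Z. \tag{2.2}$$

Indeed, (2.1) says that the integrals in (2.2) have vanishing $\nu$th differences. They then form a polynomial in $k$, and they tend to zero as $k\to-\infty$. We use (2.1) because it requires no decay. By a change of variable, a jump at $t$ is missed at level $j$ exactly when $2^jt$ is a blind spot.

The following assumptions are needed only for the application to model (1.1).

(A1) The function $f$ is bounded, and on $[0,1]$ it equals $f_0(x)+\sum_{l=1}^qh_l(x-t_l)_+$. Here $f_0'$ is Lipschitz, $0<t_1<\dots<t_q<1$ and $h_l\neq0$.

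(A2)

- The sequence $\{\varepsilon_i\}$ is centred and weakly stationary, has absolutely summable autocovariances, and is independent of $\{\xi_i\}$.
- The sequence $\{\xi_i\}$ is strictly stationary and strongly mixing with coefficients $O(\rho^u)$, $0<\rho<1$.
- On a neighbourhood of $[0,1]$, the density of $\xi_1$ is bounded away from zero and infinity, and the joint densities of $(\xi_1,\xi_l)$, $l\geqslant2$, are uniformly bounded.

(A3) The function $\psi$ is a real, absolutely continuous orthonormal wavelet with $\psi(x)=O(|x|^{-8})$. Its derivative is integrable and of bounded variation.

Assumption (A3) requires neither (1.2) nor compact support. It allows, for example, the Meyer wavelets of Schwartz class.

## 3. Main results

**Theorem 3.1.** *For every integer $r\geqslant0$ and every real $t$ there is an orthonormal wavelet $\psi^{r,t}$ with the following properties.*

(1) *An orthonormal wavelet has a blind spot of order $r$ at $t$ if and only if it is equivalent to $\psi^{r,t}$.*

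(2) *The wavelet $\psi^{r,t}$ is real, comes from a multiresolution analysis, and satisfies $e^{c|x|}\psi^{r,t}\in L^2$ for some $c>0$.*

(3) *It has at least $r+1$ vanishing moments, and it belongs to $C^{r-1}$ if $r\geqslant1$.*

The next two theorems hold for arbitrary orthonormal wavelets and follow from this classification.

**Theorem 3.2.** *If $r\geqslant1$, an orthonormal wavelet has at most one blind spot of order $r$ modulo 1. Any two of its blind spots of order $0$ are at distance less than $1/5$ modulo 1.*

**Theorem 3.3.** *An orthonormal wavelet for which $|\omega|^{r+2}|\hat\psi(\omega)|$ is essentially bounded has no blind spot of order $r$.*

The spline wavelets show that $r+2$ cannot be replaced by $r+1$. We have not determined the critical exponent between these values, nor whether two distinct blind spots of order $0$ can occur modulo 1.

We now recall the estimators of Luan and Xie (2001). Let $N=[n^{1/3}]$. Let $\bar\eta_i$ be the average of those $\eta_l$ with $|\xi_l-i/N|\leqslant n^{-1/3}$, an empty average being zero. For fixed $c>0$ put

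$$\alpha_{j,k}=\frac1N\sum_{i=1}^N(\psi')_{j,k}\Big(\frac iN\Big)\bar\eta_i,$$

$$E(j)=\{k:\ 2^{j/4}\leqslant k\leqslant2^j-2^{j/4},\ |\alpha_{j,k}|\geqslant c2^{-13j/8}\}.$$

Divide $E(j)$ into groups from left to right. Each group consists of the smallest unassigned element and all elements at most $2^{j/2}$ above it. Let $\hat q$ be the number of groups, let $k_l$ maximise $|\alpha_{j,k}|$ in the $l$th group, and set $\hat t_l=k_l/2^j$.

**Theorem 3.4.** *Under* (A1)–(A3), *let $j=j_n\to\infty$ with $2^{3j}\leqslant N$. Then there is a constant $C$ such that*

$$\lim_{n\to\infty}P\big(\hat q=q\ \text{ and }\ |\hat t_l-t_l|\leqslant C2^{-j}\text{ for all }l\big)=1.$$

The content of Theorem 3.4 is the removal of (1.2), and no optimality of the rate is claimed. Faster kernel estimators are studied by Cheng and Raimondo (2008) and Wishart and Kulik (2010).

## 4. Examples

**Splines.** For integer $t$, the Battle–Lemarié wavelet of degree $r$ satisfies (2.1), so it is equivalent to $\psi^{r,0}$. For $r=0$ this is the Haar wavelet.

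**A kink missed at every second level.** Modulo 1, the number $2^j/3$ equals $1/3$ for even $j\geqslant0$ and $2/3$ for odd $j$. By Theorems 3.1 and 3.2, $\psi^{r,1/3}$ misses a jump of order $r$ at $1/3$ at exactly the even levels. In particular, $\psi=\psi^{1,1/3}$ is a continuous orthonormal wavelet with

$$\int|x-\tfrac13|\,\psi_{j,k}(x)\,dx=0,\qquad j=0,2,4,\dots,\quad k\in\mathbb Z.$$

Adding any multiple of this kink to a function changes none of its coefficients at these levels.

**Possible sets of levels.** Let $r\geqslant1$. By Theorem 3.2, the levels $j\geqslant0$ at which a jump at $t$ is missed are those for which $2^jt$ equals the only blind spot modulo 1, if there is one. They form the empty set, a single level or an infinite arithmetic progression. Every common difference $p$ occurs, as $t=1/(2^p-1)$ shows. Two consecutive levels force $2^jt\in\mathbb Z$, and the wavelet is then equivalent to the spline wavelet.

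**The role of orthonormality.** Every smooth function with mean zero and support in $[0,1]$ satisfies (2.2) with $r=t=0$. Both uniqueness and Theorem 3.3 therefore fail for general analysing functions.

## Appendix

We rewrite (2.1) as a fixed point equation for the fibres of $V_0$, and show that the equation is a contraction on a set containing all its solutions. Fibres of shift-invariant spaces are a standard tool; see de Boor et al. (1994).

The *fibre* of $g\in L^2$ is $[g](\omega)=(\hat g(\omega+2\pi l))_{l\in\mathbb Z}\in\ell^2$. Replacing $\omega$ by $\omega+2\pi$ shifts the coordinates. All fields of vectors or subspaces below are measurable and obey this rule, so norms and inner products are $2\pi$-periodic. Relations between measurable fields hold almost everywhere.

Let $e$ be the unit vector at $l=0$. Let $u\boxplus u'$ be the sequence with $u_l$ in position $2l$ and $u'_l$ in position $2l+1$. The angle $\arccos(|\langle u,u'\rangle|/\|u\|\|u'\|)$ is a metric on complex lines. Its sine is the norm of the difference of the two orthogonal projections.

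The function $A(\omega)=\|[B](\omega)\|^2$ is a positive even trigonometric polynomial. Put

$$b=\frac{\hat B}{\sqrt A},\qquad a(\omega)=\Big(\frac{1+e^{-i\omega}}2\Big)^{\nu}\sqrt{\frac{A(\omega)}{A(2\omega)}},\qquad F_s=\frac{[B(\cdot-s)]}{\sqrt A}.$$

Then $\|F_s\|=1$, $b(2\omega)=a(\omega)b(\omega)$, and

$$F_t(2\omega)=a(\omega)F_{2t}(\omega)\boxplus a(\omega+\pi)F_{2t}(\omega+\pi). \tag{A.1}$$

In particular $|a(\omega)|^2+|a(\omega+\pi)|^2=1$. Condition (2.1) says that $[\psi](\omega)\perp F_t(\omega)$.

**Lemma A.1.** (1) *For $|\omega|\leqslant\pi$ and every $s$, the angle between $F_s(\omega)$ and $e$ is at most $|\omega|/\sqrt{12}$. Hence every unit vector $u\perp F_s(\omega)$ has $|u_0|^2\leqslant\omega^2/12$.*

(2) *For $|\omega|\leqslant\pi/2$ we have $|a(\omega+\pi)|^2\leqslant\sin^2(\omega/2)$ and $|a(\omega)|^2\geqslant\cos^2(\omega/2)$.*

**Proof.** By symmetry and continuity we may take $x=\omega/2>0$.

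(1) The cosine of the angle is $|b(\omega)|$, and

$$|b(\omega)|^{-2}=\sum_l\Big(\frac{x}{x+\pi l}\Big)^{2\nu}\leqslant\sum_l\Big(\frac{x}{x+\pi l}\Big)^{2}=\frac{x^2}{\sin^2x}.$$

For $x\leqslant\pi/2$,

$$\frac{\sin x}x\geqslant1-\frac{x^2}6+\frac{x^4}{120}-\frac{x^6}{5040}\geqslant1-\frac{x^2}6+\frac{x^4}{216}\geqslant\cos\frac x{\sqrt3}.$$

This bounds the angle. The bound on $u_0$ follows from Bessel's inequality.

(2) Let $\Sigma(x)=\sum_l(x+\pi l)^{-2\nu}$. This is the derivative of order $2\nu-2$ of $\csc^2x$, divided by $(2\nu-1)!$. In the variable $y=\cot x$ we have $-d/dx=(1+y^2)\,d/dy$. Hence $\Sigma(x)=\csc^2x\;p(\cot x)$ for a polynomial $p$ with non-negative coefficients. Since $A(\omega)=\sin^{2\nu}x\,\Sigma(x)$, for $x\leqslant\pi/4$ we get

$$\frac{|a(\omega+\pi)|^2}{|a(\omega)|^2}=\frac{\Sigma(\pi/2-x)}{\Sigma(x)}=\tan^2x\,\frac{p(\tan x)}{p(\cot x)}\leqslant\tan^2x .$$

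The two squared moduli add up to one, which proves (2). □

We next construct the weight for the contraction. Define

$$\sigma(\omega)=\arcsin\frac\omega3+\frac\omega{\sqrt{12}},\qquad 0\leqslant\omega\leqslant\frac{7\pi}{12},$$

$$\kappa(\omega)=\begin{cases}\dfrac1{4\cos^2(\omega/2)\cos^2\sigma(\omega)},&0\leqslant\omega\leqslant5\pi/12,\\[2mm] 0.88,&5\pi/12<\omega\leqslant\pi/2,\end{cases}$$

$$U(\omega)=\begin{cases}1,&0\leqslant\omega\leqslant\pi/3,\\0.836,&\pi/3<\omega\leqslant\pi/2.\end{cases}$$

For $0\leqslant\omega\leqslant\pi$ put

$$v(\omega)=U(\omega/2)\kappa(\omega/2),\qquad w(\omega)=\sin^2(\omega/2)\,v(\omega).$$

The function $\sigma$ is increasing, convex and less than $\pi/2$. Thus $\kappa$ is increasing and convex on $[0,5\pi/12]$, being a product of positive functions with these properties. It follows that $w$ is increasing on $[0,2\pi/3]$. Also $w(\omega)/\omega^2$ is bounded away from zero and infinity on $(0,\pi]$. Direct evaluation gives the following values.

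| Quantity | Value | Upper bound used |
|---|---|---|
| $\kappa(\pi/12)$ | 0.2612 | 0.262 |
| $\kappa(\pi/6)$ | 0.2987 | 0.299 |
| $\kappa(\pi/3)$ | 0.5332 | 0.534 |
| $\kappa(5\pi/12)$ | 0.8709 | 0.88 |
| $\sigma(5\pi/12)+\sigma(7\pi/12)$ | 2.0156 | 2.016 |

**Lemma A.2.** *For $0\leqslant\omega\leqslant\pi/2$ we have $v(\omega)+v(\pi-\omega)\leqslant0.998\,U(\omega)$.*

**Proof.** With $y=\omega/2$, the left side is $\kappa(y)+U(\pi/2-y)\kappa(\pi/2-y)$.

If $y\leqslant\pi/12$, it is at most $0.262+0.836\times0.88<0.998$. If $\pi/12\leqslant y<\pi/6$, it equals $\kappa(y)+0.836\,\kappa(\pi/2-y)$. This function is convex and is below $0.998$ at both $\pi/12$ and $\pi/6$. In these two cases $U(\omega)=1$.

If $\pi/6\leqslant y\leqslant\pi/4$, convexity gives

$$\kappa(y)+\kappa(\pi/2-y)\leqslant\kappa(\pi/6)+\kappa(\pi/3)\leqslant0.833<0.998\times0.836.\qquad\square$$

Let $\mathscr K$ be the set of fields of complex lines $J(\omega)\subset\ell^2$ such that

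$$\operatorname{dist}(e,J(\omega))\leqslant|\omega|/3,\qquad|\omega|\leqslant\pi. \tag{A.2}$$

Write $P_J(\omega)$ for the projection onto $J(\omega)$. Put $G_J=P_JF_{2t}$ and

$$X_J(2\omega)=a(\omega)G_J(\omega)\boxplus a(\omega+\pi)G_J(\omega+\pi). \tag{A.3}$$

By (A.1), $X_J(2\omega)$ is the projection of $F_t(2\omega)$ onto $J(\omega)\boxplus J(\omega+\pi)$. Define $(TJ)(\omega)=\mathbb C X_J(\omega)$.

**Lemma A.3.** *If $J\in\mathscr K$, then*

$$\|X_J(2\omega)\|\geqslant|a(\omega)|\cos\sigma(|\omega|)\quad(|\omega|\leqslant\pi/2),\qquad \frac1{3.52}\leqslant\|X_J\|^2\leqslant1, \tag{A.4}$$

*and $TJ\in\mathscr K$.*

**Proof.** Lemma A.1(1), (A.2) and the triangle inequality for angles give $\|G_J(\omega)\|\geqslant\cos\sigma(|\omega|)$ for $|\omega|\leqslant7\pi/12$. This proves the first inequality. The upper bound holds because $X_J$ is a projection of a unit vector.

For the remaining bound take $0\leqslant\omega\leqslant\pi/2$, the negative case being the same. If $\omega\leqslant5\pi/12$, Lemma A.1(2) gives $\|X_J(2\omega)\|^2\geqslant1/(4\kappa(\omega))\geqslant1/3.52$.

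Otherwise put $\sigma_1=\sigma(\omega)$ and $\sigma_2=\sigma(\pi-\omega)$. Then $\sigma_1\leqslant\sigma_2$, and $\sigma_1+\sigma_2\leqslant2.016$ by convexity. Since $|a(\omega)|^2\geqslant1/2$,

$$\begin{aligned}\|X_J(2\omega)\|^2&\geqslant\frac{\cos^2\sigma_1+\cos^2\sigma_2}2=\frac{1+\cos(\sigma_1+\sigma_2)\cos(\sigma_1-\sigma_2)}2\\&\geqslant\frac{1+\cos2.016}2>0.2846>\frac1{3.52}.\end{aligned}$$

Thus $TJ$ is a field of lines.

For $|\omega|\leqslant\pi/2$, let $u$ be a unit vector of the plane $J(\omega)\boxplus J(\omega+\pi)$ orthogonal to $X_J(2\omega)$. Then $u\perp F_t(2\omega)$. Since $e=e\boxplus0$, Lemma A.1(1) gives

$$\operatorname{dist}^2(e,TJ(2\omega))=\operatorname{dist}^2(e,J(\omega))+|u_0|^2\leqslant\frac{\omega^2}9+\frac{\omega^2}3=\frac{(2\omega)^2}9.\qquad\square$$

**Lemma A.4.** *The map $T$ has exactly one fixed point $J_*$ in $\mathscr K$. For every $J\in\mathscr K$, the projections $P_{T^kJ}$ converge to $P_{J_*}$ in essential supremum norm.*

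**Proof.** Define

$$D(J,J')^2=\operatorname*{ess\,sup}_{|\omega|\leqslant\pi}\frac{\|P_J(\omega)-P_{J'}(\omega)\|^2}{w(|\omega|)}.$$

This is finite, since (A.2) bounds the numerator by $(2\omega/3)^2$. A norm limit of rank one projections is a rank one projection, so $(\mathscr K,D)$ is complete. It contains $\mathbb CF_{2t}$ by Lemma A.1.

The sine of the angle between $X_J$ and $X_{J'}$ is at most $\|X_J-X_{J'}\|/\|X_J\|$. For $0\leqslant\omega\leqslant\pi/2$, (A.3) therefore gives

$$\|P_{TJ}(2\omega)-P_{TJ'}(2\omega)\|^2\leqslant D(J,J')^2\,Q(\omega),$$

where

$$Q(\omega)=\frac{|a(\omega)|^2w(\omega)+|a(\omega+\pi)|^2w(\pi-\omega)}{\|X_J(2\omega)\|^2}.$$

We claim that

$$Q(\omega)\leqslant\kappa(\omega)\sin^2\omega\,\{v(\omega)+v(\pi-\omega)\}. \tag{A.5}$$

If $\omega\leqslant5\pi/12$, the first bound in (A.4) and Lemma A.1(2) give

$$Q(\omega)\leqslant\frac{w(\omega)+\tan^2(\omega/2)\,w(\pi-\omega)}{\cos^2\sigma(\omega)},$$

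which equals the right side of (A.5).

If $\omega>5\pi/12$, then $w(\omega)\leqslant w(\pi-\omega)$. By Lemma A.1(2), the numerator of $Q$ is at most

$$\cos^2(\omega/2)\,w(\omega)+\sin^2(\omega/2)\,w(\pi-\omega)=\tfrac14\sin^2\omega\,\{v(\omega)+v(\pi-\omega)\}.$$

The denominator is at least $1/(4\times0.88)$, so (A.5) holds again.

Lemma A.2 now yields $Q(\omega)\leqslant0.998\,w(2\omega)$. The same argument applies to negative $\omega$. Hence $D(TJ,TJ')^2\leqslant0.998\,D(J,J')^2$, and Banach's fixed point theorem applies. □

The next lemma uses the following known facts (Hernández and Weiss, 1996, Chapter 7; Bownik and Rzeszotnik, 2003). For every orthonormal wavelet, $\|[\psi](\omega)\|=1$ and $V_0$ is invariant under integer translations. There is a field of closed subspaces $J(\omega)$ with $V_0=\{g:[g](\omega)\in J(\omega)\text{ a.e.}\}$, and for almost every real $\omega$,

$$\|P_J(\omega)e\|^2=\sum_{j\geqslant1}|\hat\psi(2^j\omega)|^2=1-\sum_{j\geqslant0}|\hat\psi(2^{-j}\omega)|^2. \tag{A.6}$$

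The use of the fibre dimension to recognise a multiresolution analysis is also known; see Gripenberg (1995).

**Lemma A.5.** *If an orthonormal wavelet satisfies* (2.1), *then its field $J$ equals $J_*$.*

**Proof.** Lemma A.1(1) gives $|\hat\psi(\omega)|^2\leqslant\omega^2/12$ on $[-\pi,\pi]$. By (A.6),

$$\operatorname{dist}^2(e,J(\omega))\leqslant\frac{\omega^2}{12}\sum_{j\geqslant0}4^{-j}=\frac{\omega^2}9 .$$

So (A.2) holds, although the dimension of $J(\omega)$ is not yet known. For $|\omega|\leqslant\pi/2$, the space $J(\omega)$ contains a vector at angle at most $\sigma(|\omega|)<\pi/2$ from $F_{2t}(\omega)$, and $a(\omega)\neq0$. Hence the vector $X_J$ defined by (A.3) is non-zero almost everywhere.

A function $g$ belongs to $V_1$ exactly when $g(\cdot/2)\in V_0$. So the fibre of $V_1$ at $2\omega$ is $J(\omega)\boxplus J(\omega+\pi)$. Since $V_1=V_0\oplus W_0$, this fibre is also the orthogonal sum of $J(2\omega)$ and $\mathbb C[\psi](2\omega)$. The vector $F_t(2\omega)$ is orthogonal to the second summand, so its projection $X_J(2\omega)$ lies in $J(2\omega)$. Thus $\dim J\geqslant1$ almost everywhere.

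On the other hand, taking traces and using (A.6),

$$\int_0^{2\pi}\dim J(\omega)\,d\omega=\int_{\mathbb R}\|P_J(\omega)e\|^2d\omega=2\pi\sum_{j\geqslant1}2^{-j}=2\pi .$$

Therefore $\dim J=1$ almost everywhere. It follows that $J\in\mathscr K$ and $J=\mathbb CX_J=TJ$. Lemma A.4 finishes the proof. □

**Lemma A.6.** *The field $X=X_{J_*}$ is the fibre of a real function. It extends to a bounded holomorphic $\ell^2$-valued function on a strip $|\operatorname{Im}\zeta|<\delta$.*

**Proof.** Write $F=F_{2t}$, $x\cdot y=\sum_lx_ly_l$ and $Y^*(\zeta)=\overline{Y(\bar\zeta)}$. Let $G_k$ and $X_k$ be the vector fields belonging to $T^k(\mathbb CF)$. Then $G_0=F$, the field $X_k$ is obtained from $G_k$ by (A.3), and

$$G_{k+1}=\mathscr R(X_k,X_k^*,F),\qquad\mathscr R(x,y,z)=\frac{z\cdot y}{x\cdot y}\,x .$$

These operations preserve the symmetry $\hat g(-\omega)=\overline{\hat g(\omega)}$. With Lemma A.4, this proves the first assertion.

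Let $\Lambda$ be the set of triples $(x,\bar x,z)$ with $1/1.88\leqslant\|x\|\leqslant1$ and $\|z\|=1$. By (A.4), the triple $(X_k,X_k^*,F)$ lies in $\Lambda$ on the real axis. At a point of $\Lambda$, let $P$ be the projection onto $\mathbb Cx$. The derivative of $\mathscr R$ in the direction $(\dot x,\dot y,0)$ is

$$\frac{\langle z,x\rangle}{\|x\|^2}(I-P)\dot x+\frac{((I-P)z)\cdot\dot y}{\|x\|^2}\,x .$$

The two terms are orthogonal, so its squared norm is at most

$$\frac{\|Pz\|^2\|\dot x\|^2+\|(I-P)z\|^2\|\dot y\|^2}{\|x\|^2}\leqslant1.88^2\max(\|\dot x\|,\|\dot y\|)^2 .$$

The first and second derivatives of $\mathscr R$ are bounded within a fixed distance of $\Lambda$. Hence there are $\epsilon>0$ and $C_1$ such that, within distance $\epsilon$ of $\Lambda$ in the maximum norm,

$$\|d\mathscr R(\dot x,\dot y,\dot z)\|\leqslant1.9\max(\|\dot x\|,\|\dot y\|)+C_1\|\dot z\| . \tag{A.7}$$

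The functions $F$ and $a$ are holomorphic and bounded, together with their derivatives, on some strip. Narrow it so that $|a(\zeta)|^2+|a(\zeta+\pi)|^2\leqslant1.02^2$.

Suppose that $G_k$ is holomorphic on a substrip $|\operatorname{Im}\zeta|<\delta$, with $\|G_k'\|\leqslant M$ and $M\delta\leqslant1$. Then $\|G_k\|\leqslant2$ there. Differentiation of (A.3) produces a factor $1/2$, so

$$\|X_k'\|\leqslant0.51M+C_2 .$$

If $\delta(0.51M+C_2+\sup\|F'\|)<\epsilon$, the triple $(X_k,X_k^*,F)$ stays within $\epsilon$ of $\Lambda$ on the substrip. Then $G_{k+1}$ is holomorphic there, and (A.7) gives

$$\|G_{k+1}'\|\leqslant0.969M+C_3 .$$

The constants $C_2$ and $C_3$ do not depend on $k$, $M$ or $\delta$.

Choose $M\geqslant\max(C_3/0.031,\sup\|F'\|)$, and then choose $\delta$ small enough for the above conditions. By induction, all $X_k$ are holomorphic and uniformly bounded on one strip. They converge on the real axis by Lemma A.4, so Vitali's theorem gives the assertion. □

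**Lemma A.7.** *Under the conditions of Theorem 3.4, put $\Theta(s)=\int_s^\infty\psi$. Uniformly in $2^{j/4}\leqslant k\leqslant2^j-2^{j/4}$,*

$$\alpha_{j,k}=-2^{-3j/2}\sum_{l=1}^qh_l\,\Theta(2^jt_l-k)+O_p(2^{-5j/2}).$$

**Proof.** We adapt Lemmas A.5 and A.7 of Luan and Xie (2001) to unbounded support. Let $n_i$ be the number of design points in the $i$th window, so that $En_i\asymp n^{2/3}$. The window indicators have covariance $O(\min(n^{-2/3},\rho^u))$ at lag $u\geqslant1$. Thus $\operatorname{Var}n_i=O(n^{2/3})$. By Chebyshev's inequality, with probability $1-O(n^{-1/3})$ we have $n_i\geqslant En_i/2$ for all $i\leqslant N$. We condition on such a design.

A Riemann sum with step $1/N$ differs from the integral by at most the total variation divided by $N$. In particular,

$$\frac1N\sum_i|(\psi')_{j,k}(i/N)|=O(2^{-j/2}).$$

Each window average of the noise has second moment $O(1/n_i)=O(N^{-2})$. By Minkowski's inequality, the noise part of $\alpha_{j,k}$ has second moment $O(2^{-j}N^{-2})$. Summing over $k$ shows that its maximum is $O_p(1/N)=O_p(2^{-3j})$.

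For $i<N$, the window average of $f$ is $f(i/N)+O(1/N)$. The term $i=N$ contributes $O(2^{j/2}/N)$. So the signal part is

$$\int_0^1f\,(\psi')_{j,k}+O(2^{j/2}/N)=-2^{-j}\int_0^1f'\psi_{j,k}+O(2^{-5j/2}).$$

Here the boundary terms are bounded using the decay of $\psi$ and the range of $k$.

Extend $f_0'$ to a bounded Lipschitz function on $\mathbb R$, and replace $f'$ by $f_0'+\sum_lh_lI_{(t_l,\infty)}$. The same decay allows us to integrate over $\mathbb R$ within the stated error. By (A.6) and the continuity of $\hat\psi$, we have $\int\psi=0$, so $\int f_0'\psi_{j,k}=O(2^{-3j/2})$. Finally, $\int_{t_l}^\infty\psi_{j,k}=2^{-j/2}\Theta(2^jt_l-k)$. □

**Proof of Theorem 3.1.** Define a real function $\phi$ by $[\phi]=X/\|X\|$. Its integer translates are orthonormal. Since $J_*=TJ_*$, the vector $[\phi]$ spans $J_*$, and $G_{J_*}=\langle F_{2t},[\phi]\rangle[\phi]$. The zeroth coordinate of (A.3) gives

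$$\hat\phi(2\omega)=m(\omega)\hat\phi(\omega),\qquad m(\omega)=\frac{a(\omega)\,\langle F_{2t}(\omega),[\phi](\omega)\rangle}{\|X(2\omega)\|}. \tag{A.8}$$

The function $m$ is $2\pi$-periodic, $|m|$ is even, and $|m(\omega)|^2+|m(\omega+\pi)|^2=1$. By (A.2) and continuity,

$$|\hat\phi(\omega)|^2\geqslant1-\omega^2/9,\qquad|\omega|\leqslant\pi. \tag{A.9}$$

A refinable function with orthonormal translates, whose Fourier transform is continuous and non-zero at the origin, generates a multiresolution analysis (Hernández and Weiss, 1996, Chapter 2). Let $\psi=\psi^{r,t}$ be the associated real orthonormal wavelet,

$$\hat\psi(2\omega)=e^{-i\omega}\,\overline{m(\omega+\pi)}\,\hat\phi(\omega). \tag{A.10}$$

The projection of $F_t$ onto the fibre of $V_1$ is $X$, which lies in the fibre of $V_0$. Hence $F_t\perp[\psi]$, and (2.1) holds for $\psi$ and every equivalent wavelet. Conversely, Lemma A.5 shows that (2.1) determines $V_0$. It therefore determines $V_1$ and $W_0=V_1\ominus V_0$. This proves (1).

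By Lemma A.6 and (A.4), the real part of $X\cdot X^*$ is bounded away from zero on a narrower strip. So $[\phi]$ and $m$ have bounded holomorphic extensions to a strip. By (A.10), $\hat\psi$ is holomorphic on a strip and has uniformly bounded $L^2$ norms on horizontal lines. The Paley–Wiener theorem gives (2).

The function $a$ has a zero of order $\nu$ at $\pi$, so $m$ has a zero of at least that order. This gives the vanishing moments.

The zeroth coordinate $x$ of $X$ satisfies $|x|\leqslant1$ and

$$x(2\omega)=a(\omega)\mu(\omega)x(\omega),\qquad \mu=\frac{\langle F_{2t},X\rangle}{\|X\|^2},\quad|\mu|\leqslant1.88 .$$

Let $j\geqslant0$ be the least integer with $2^{-j}|\omega|\leqslant\pi$. Iterating $j$ times, and using $|b|\geqslant2/\pi$ on $[-\pi,\pi]$, we obtain

$$|x(\omega)|\leqslant1.88^j\frac{|b(\omega)|}{|b(2^{-j}\omega)|}\leqslant C(1+|\omega|)^{-r-1+\log_21.88}.$$

The same bound, with another constant, holds for $\hat\psi$. Since $\log_21.88<1$, the function $(1+|\omega|)^{r-1}\hat\psi$ is integrable. This proves (3). □

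**Proof of Theorem 3.2.** By Theorem 3.1 we may take $\psi=\psi^{r,t}$. If $s$ is a blind spot of order $r$, continuity gives $[\psi](\pi)\perp F_s(\pi)$. Equivalently, $s$ is a zero of the real function

$$Z(s)=\sum_{k\text{ odd}}(-ik)^{-\nu}\hat\psi(k\pi)e^{ik\pi s}.$$

Since $|m(\pm\pi/2)|^2=1/2$, equations (A.9) and (A.10) give $2|\hat\psi(\pi)|^2\geqslant1-\pi^2/36$. As $\|[\psi](\pi)\|=1$, the sum of $|\hat\psi(k\pi)|^2$ over odd $|k|\geqslant3$ is at most $\pi^2/36$. Therefore

$$Z(s)=K\cos(\pi s+\vartheta)+R(s),\qquad K=2|\hat\psi(\pi)|>1.2,$$

where, by the Cauchy–Schwarz inequality,

$$|R(s)|\leqslant\frac\pi6\Big(\frac{\pi^2}4-2\Big)^{1/2}<0.36 .$$

Every zero of $Z$ thus satisfies $|\cos(\pi s+\vartheta)|<0.3$. Modulo 1 this is one interval, of length $(2/\pi)\arcsin0.3<1/5$.

If $r\geqslant1$, the differentiated series converges absolutely, and the same estimate gives $|R'|<0.36\pi$. On the interval just found, the derivative of the main term has modulus greater than $1.2\times0.95\,\pi$. So $Z$ is strictly monotone there and has at most one zero. □

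**Proof of Theorem 3.3.** Equivalent wavelets have the same $|\hat\psi|$ almost everywhere. It suffices to show that the continuous function $|\omega|^{\nu+1}|\hat\psi(\omega)|$ is unbounded for $\psi=\psi^{r,t}$. We use Cohen's device of following the cycle $\{2\pi/3,4\pi/3\}$ (see Daubechies, 1992, Section 7.1).

Put $\lambda=|m(2\pi/3)|$, and suppose that $\lambda\leqslant2^{-\nu-1}$. Then $|m(\pi/3)|^2=1-\lambda^2\geqslant15/16$. By (A.8) and (A.9),

$$|\hat\phi(2\pi/3)|\geqslant\Big\{\frac{15}{16}\Big(1-\frac{\pi^2}{81}\Big)\Big\}^{1/2}>0.907>\cos25^\circ .$$

By Lemma A.1, the angle between $F_{2t}(2\pi/3)$ and $e$ is less than $35^\circ$. Hence $|\langle F_{2t},[\phi]\rangle|>1/2$ at $2\pi/3$. Also $|a(2\pi/3)|=2^{-\nu}$, because $A(4\pi/3)=A(2\pi/3)$. Since $\|X\|\leqslant1$, (A.8) gives $\lambda>2^{-\nu-1}$, a contradiction.

Thus $\lambda>2^{-\nu-1}$. The points $\omega_j=2^j\cdot2\pi/3$ are congruent to $\pm2\pi/3$ modulo $2\pi$, so

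$$|\hat\psi(2\omega_j)|=|m(\pi/3)|\,|\hat\phi(2\pi/3)|\,\lambda^j .$$

The constant factor is non-zero by (A.8) and (A.9). Therefore $\omega_j^{\nu+1}|\hat\psi(2\omega_j)|\to\infty$. □

**Proof of Theorem 3.4.** Since $\psi'$ is integrable and of bounded variation, $\omega^2\hat\psi(\omega)$ is bounded. By Theorem 3.3, $\psi$ has no blind spot of order $0$. The function $s\mapsto\max_k|\Theta(s-k)|$ is therefore positive. It is periodic and lower semicontinuous, so it has a positive minimum $c_0$. Moreover, $|\Theta(s)|\leqslant C(1+|s|)^{-7}$.

With probability tending to one, the remainder in Lemma A.7 is at most $2^{-2j}$ for all admissible $k$. We work on this event with $n$ large.

Every $k\in E(j)$ then satisfies $|k-2^jt_l|\leqslant C2^{j/56}$ for some $l$. Conversely, for each $l$ there is a $k$ at bounded distance from $2^jt_l$ with $|\Theta(2^jt_l-k)|\geqslant c_0$. For this $k$,

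$$|\alpha_{j,k}|\geqslant\tfrac34|h_l|c_02^{-3j/2}>c2^{-13j/8}.$$

So $E(j)$ consists of $q$ non-empty clusters. Their diameters are less than $2^{j/2}$ and their mutual distances are of order $2^j$. These clusters are the groups, and $\hat q=q$.

Finally, the maximiser $k_l$ must satisfy $|\Theta(2^jt_l-k_l)|\geqslant c_0/2$. The decay of $\Theta$ gives $|2^jt_l-k_l|\leqslant C$, which completes the proof. □
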